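# Bounding the Number of Signals Needed in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic game, a signal that correlates the players' actions may be useless unless it is sent at the right moment. We ask how many signals are needed. We consider discounted games with observed actions and utilities in $[0,1]$, and allow each player who cannot commit to gain at most $\delta$, ex ante, by deviating. We show that the play of any correlated equilibrium can be reproduced exactly with $O(\delta^{-2})$ signals of unrestricted length per player, whatever the size of the game and the discount factor. This is tight, and no such bound holds for the number of bits. Commitment changes both conclusions. In a two-player game, for $\delta\le\epsilon$, the leader can come within $\epsilon$ of the optimal correlated commitment by sending $O(\epsilon^{-2}\log^2(1+\epsilon/\delta))$ bits. For small $\epsilon$ this is also tight, even for signals of unrestricted length.

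## 1 Introduction

A player who can commit to a strategy may also commit to sending signals. In two-player normal-form games this adds nothing (Conitzer and Korzhyk 2011). Letchford et al. (2012) showed that in stochastic games it can add a great deal, and that a signal can fail by arriving either too late or too early. The next example is adapted from their paper.

| | $+$ | $-$ |
|---|---|---|
| $+$ | (3/4, 1/4) | (0, 0) |
| $-$ | (0, 0) | (1/4, 3/4) |

Figure 1: Second round of the game in Example 1.

**Example 1** (known). *Player 2 first chooses between quitting, for utilities $(0,1/2)$, and staying to play the game in Figure 1. Without signals he stays only if he intends to play $-$, so player 1 (the row player) gets at most $1/4$. Now suppose that, after he stays, she announces a fair coin flip and plays it. He is willing to stay, and she gets $1/2$. If she announces the flip one round earlier, he quits whenever it is $+$.*

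Such situations can be chained together. One might therefore expect that a long game needs a long sequence of separately timed signals. Algorithms for correlated play do provide a recommendation in every round, both without commitment (MacDermed et al. 2011; Gan and Majumdar 2025) and with it (Bošanský et al. 2015; Zhang, Cheng, and Conitzer 2023). So does the underlying notion of extensive-form correlated equilibrium (von Stengel and Forges 2008). To our knowledge, it has not been asked how many of these signals are necessary.

Related questions have been studied in other settings. Fudenberg and Maskin (1991) remove public randomization from the folk theorem for patient players in repeated games, but in Example 1 patience does not help. Dughmi, Kempe, and Qiang (2016) limit the signals in one-shot persuasion. Aaronson (2005) bounds the communication that two Bayesians need to agree, using the fact that a bounded martingale makes few large moves. We use this fact as well. Our additional difficulty is that moving or removing a signal changes the incentives in other rounds.

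In this paper, we determine the worst-case number of signals up to constant factors, when deviations may gain at most $\delta$. The answer does not depend on the numbers of states and actions or on the discount factor. It does depend on commitment. Without commitment, order $\delta^{-2}$ signals are needed, and their total length cannot be bounded. With a committed leader and one follower, order $\log^2(1/\delta)$ single bits are needed, for any fixed small loss to the leader. Letchford et al. showed that commitment and correlation can reinforce each other in utility. Our results show that commitment also makes correlation exponentially cheaper to communicate.

## 2 Stochastic games

A stochastic game has finitely many players, states and actions, an initial state, and a discount factor $\gamma\in(0,1)$. In each round the players act simultaneously. The state and actions determine stage payoffs in $[0,1]$ and a distribution over the next state. A player's utility is $(1-\gamma)\sum_{t\ge0}\gamma^t r_t\in[0,1]$, where $r_t$ is the stage payoff in round $t$. Everyone observes the *history*, which lists all past states and actions and the current state.

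At the start of each round, a mediator who sees the history may send each player a private message. A *signal* is any message other than silence. Unless we say otherwise, signals have unrestricted, possibly infinite, length. A *scheme* consists of randomized strategies for the mediator and the players, all of whom have perfect recall. A player's *regret* is the most that he can add to his expected utility by changing his own strategy. Regret is measured ex ante, so threats need not be credible.

A *correlated equilibrium* is a scheme in which all regrets are zero. When player 1 *commits*, she acts as the mediator and her own regret is disregarded. Following Letchford et al., we consider three suprema of her expected utility:

- OptCor is taken over correlated equilibria.
- Opt is taken over schemes in which she commits and the other regrets are zero.
- OptCom is the same as Opt, but with no signals.

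## 3 Plans and obedience

A *plan* assigns to each history a distribution over action profiles. Fix a player who cannot commit. We write $U$ for his utility, $b$ for his action, and $a$ for the actions of the others. For a history $h$ or a pair $(h,b)$ that the plan reaches with positive probability, let $u(h)$ and $u(h,b)$ be the conditional expectations of $U$. Let $x(\cdot\mid h,b)$ be the conditional law of $a$. For player 1's utility we use $V$, $v(h)$ and $v(h,b)$.

Consider the zero-sum game in which the others jointly minimize $U$. It has a value $m(s)$ at each state $s$, and both sides have stationary optimal strategies (Shapley 1953). We call the minimizers' strategy the *punishment*. Let $D(h,a,b')$ be the player's expected utility if $(a,b')$ is played at $h$ and his continuation value afterwards is $m$. A plan is *$\alpha$-obedient* for him if, at every reached pair $(h,b)$ and for every $b'\ne b$,

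$$u(h,b)\ \ge\ \sum_a x(a\mid h,b)\,D(h,a,b')-\alpha. \tag{1}$$

The next lemma is standard; see Solan (2001) and Bošanský et al. (2015).

**Lemma 1** (known). *(a) If a player has regret zero in a scheme, then the plan formed by the conditional laws of the actions given the history is 0-obedient for him.*

*(b) Suppose the others follow an $\alpha$-obedient plan, he is told only his current recommended action, and his first disobedience triggers the punishment. Then his regret from obeying is at most $\alpha$.*

*Proof.* (a) Whenever he is about to play $b$ at $h$, he could instead play $b'$ and then his optimal zero-sum strategy. If (1) failed for $\alpha=0$, this would be profitable.

(b) Any strategy agrees with obedience until its first disobedience. Conditional on his information at that time, (1) bounds his gain by $\alpha$. □

## 4 Upper bounds

We distinguish whether player 1 can commit, and whether a signal may be longer than one bit. Figure 2 summarizes this section and the next. Throughout, $\ell=\ln(1+\epsilon/\delta)$, and all implied constants are absolute.

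| | Signals of any length | One-bit signals |
|---|---|---|
| No commitment | $\Theta(\delta^{-2})$ (Th 1, 4) | unbounded (Th 5) |
| Commitment | $\Theta(\ell^2/\epsilon^2)$ (Th 2, 3) | $\Theta(\ell^2/\epsilon^2)$ (Th 2, 3) |

Figure 2: Signals needed, in the worst two-player game, to give player 1 utility $\mathrm{OptCor}-\epsilon$ (top) or $\mathrm{Opt}-\epsilon$ (bottom) with regret at most $\delta$, for $0<\delta\le\epsilon\le10^{-3}$. Upper bounds hold on every play. Lower bounds hold even in expectation.

### 4.1 Signaling without commitment

We send recommendations in advance, in batches. A batch stops as soon as it would tell its recipient too much about his own utility.

**Theorem 1.** *Take any correlated equilibrium of a stochastic game with any number of players, and any $\delta\in(0,1]$. There is a scheme with the same distribution over plays in which each player has regret at most $\delta$ and receives at most $2+1152/\delta^2$ signals. If player 1 commits, the same holds for the other players, starting from any scheme in which their regrets are zero.*

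*Proof.* Take the plan from Lemma 1(a). Before play, the mediator draws an action profile from the plan at every reached history, independently. The players will play these profiles, so the distribution over plays is unchanged.

We describe the signals to one player. The others are treated in the same way, with independent additional randomness. Let $b_h$ be his action in the profile drawn at $h$, and let $\xi_h=u(h,b_h)-u(h)$. This has mean zero.

**Blocks:** We partition the tree of reached histories, from the top down, into subtrees called blocks. Each block has a threshold, and each history $h$ has a *default* action $c_h$. Let $\theta_j=2^j\delta/12$. Along any play, the first $\lceil2/\theta_0^2\rceil$ blocks have threshold $\theta_0$ and form phase 0. The next $\lceil2/\theta_1^2\rceil$ have threshold $\theta_1$ and form phase 1, and so on. The first block with threshold at least 1 is *final*. It contains all descendants of its root, and in it $c_h=b_h$.

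Now let $h$ lie in a nonfinal block with threshold $\theta$, and let $P_h=\Pr(|\xi_h|\le\theta)$. If $|\xi_h|\le\theta$, set $c_h=b_h$. Otherwise draw $c_h$ afresh from the law of $b_h$ conditioned on $|\xi_h|\le\theta$, or use a dummy symbol if $P_h=0$. For this fixed threshold, define $\zeta_h=E[\xi_h\mid c_h]$.

If $P_h=0$, then $\zeta_h=0$. Otherwise, since $c_h$ is independent of the event $|\xi_h|\le\theta$ and $E\xi_h=0$,

$$\zeta_h=P_h\Big(u(h,c_h)-u(h)-E\big[\xi_h\;\big|\;|\xi_h|\le\theta\big]\Big).$$

In both cases $|\zeta_h|\le2\theta$. A child of $h$ belongs to the same block if two conditions hold: the player's action leading to it is $c_h$, and the sum of $\zeta$ along the path from the block's root through $h$ lies in $[-\theta,\theta]$. Every other child is the root of a new block.

**Signals:** When play enters a block, the player is sent all of its defaults. At $h$, he is also sent $b_h$ if $b_h\ne c_h$. Such a correction ends the block, so each block costs at most two signals. Nonfinal blocks therefore cost at most $\sum_j6/\theta_j^2=1152/\delta^2$ signals, and the final block costs one. After the first disobedience, each other player receives one last signal. It lists his part of the punishment, which is drawn independently at every history.

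**Late phases are rare:** Condition on the play up to the start of phase $j$, where $\theta_j<1$, and on the draws at the histories already passed. Reveal the remaining draws only as their histories are visited. The later $\xi_h$ are among the increments of the $[0,1]$-valued martingale of conditional expectations of $U$, so $E\sum\xi_h^2\le1/4$. The $\zeta_h$ are martingale differences, and $E\sum\zeta_h^2\le1/4$ by Jensen's inequality.

Blocks begin and end at stopping times, so the squares of the blocks' $\zeta$-sums also have expected total at most $1/4$. Play leaves a block of phase $j$ only if some $|\xi_h|$, or the absolute value of the block's $\zeta$-sum, exceeds $\theta_j$. Hence it leaves at most $1/(2\theta_j^2)$ such blocks in expectation. By Markov's inequality, the phase is completed with probability at most $1/4$. Thus obedient play enters phase $j$ with probability at most $4^{-j}$.

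**Incentives:** Suppose the player has obeyed up to $h$, which lies in a nonfinal block with threshold $\theta$. Condition on everything he knows, which includes $b_h$.

The construction below a history $g$ depends on the draws at $g$ only through $c_g$. So, given his defaults, the profiles at different histories remain independent. Also, given $b_g$, the default $c_g$ says nothing about the others' actions. At $h$ and at every later history $g$, those actions therefore have law $x(\cdot\mid g,b_g)$, and the step from $u(g,b_g)$ to the value of $u$ at the next history has mean zero.

It remains to consider the steps $\xi_g$. If a later history $g$ is in the current block, then $\xi_g$ has conditional mean $\zeta_g$. If it is not, then neither his information nor the event of reaching $g$ involves the draws at or below $g$, and $\xi_g$ has conditional mean zero. Now sum all the steps, noting that $u$ in round $t$ is within $\gamma^t$ of $U$. His expected utility from obeying is $u(h,b_h)$ plus the expected sum of $\zeta$ along the rest of the play in the current block.

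All partial sums from the block's root lie in $[-3\theta,3\theta]$, so this remaining sum is at least $-6\theta$. By (1), a first disobedience in phase $j$ gains at most $6\theta_j$. In a final block the same bound is trivial. His regret is therefore at most $\sum_j4^{-j}\cdot6\theta_j=\delta$.

The argument for one player uses only that player's obedience constraints, which gives the last claim. □

### 4.2 Signaling with commitment

**Theorem 2.** *In every two-player stochastic game, and for all $0<\delta\le\epsilon\le1$, player 1 can commit to a scheme that gives her at least $\mathrm{Opt}-\epsilon$, gives player 2 regret at most $\delta$, and uses $O(\ell^2/\epsilon^2)$ one-bit signals on every play. The history determines when a bit is sent, so silence conveys no information.*

We first make the problem finite. The *generous* plan is a deterministic stationary policy that chooses both players' actions so as to maximize $U$ from every state. It is 0-obedient. Switching to it at any histories can only raise $u$ at earlier pairs, and so preserves $\alpha$-obedience.

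Fix $T$ with $\gamma^T\le\epsilon/4$. For the rest of this section, all plans are generous from round $T$ on. By Lemma 1(a), there is a 0-obedient plan of this kind worth at least $\mathrm{Opt}-\epsilon/2$ to player 1.

The next lemma says that an optimal plan trades the two utilities at a rate that never falls. This idea comes from recursive contracts (Marcet and Marimon 2019). It is closely related to the pivotal points of Zhang, Cheng, and Conitzer (2023) for turn-taking games. We prove the form that we need.

**Lemma 2.** *For any $\alpha$-obedient plan starting at a history $g$, there is another, at least as good for both players at $g$, with the following property. There are numbers $\lambda(h)\ge0$, nondecreasing along each play, such that at every reached pair before round $T$,*

$$v(h,b)-v(h)=-\lambda(h)\big(u(h,b)-u(h)\big). \tag{2}$$

*Proof.* Represent a plan by the probabilities of the triples $(h,b,a)$ before round $T$. Plans then form a polytope, and (1) becomes the linear constraint

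$$G_{h,b,b'}:=E\big[\mathbf 1_{(h,b)}\,\big(U-D(h,a,b')+\alpha\big)\big]\ge0,$$

where $a$ is the action played at $h$. Maximize $EV$ subject to these constraints and to $EU$ being at least its value under the given plan. By linear programming duality, there are nonnegative multipliers such that the optimum maximizes

$$EV+\mu_0EU+\sum\mu_{h,b,b'}G_{h,b,b'}$$

over all plans, and every term of the last sum is zero. Let $\lambda(h)$ be $\mu_0$ plus all the multipliers of pairs on the path strictly before $h$.

At a reached history $h$, reweight the recommended actions $b$ within their support, leaving all other conditional probabilities fixed. Each $G$ at or below $h$ is rescaled, so its term remains zero. Each $G$ on the path before $h$ changes by the same amount as $EU$. No other $G$ changes. The objective thus changes by $\Pr(h)$ times the change in $v(h)+\lambda(h)u(h)$. By optimality, $v(h,b)+\lambda(h)u(h,b)$ is the same for all recommended $b$, which is (2). □

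Call a history a *fork* if the plan may recommend two different actions to player 2 there. We now remove most forks.

**Lemma 3.** *Let $0<\delta\le\epsilon\le1$ and $\Delta=\epsilon/\ln(1+\epsilon/\delta)$. Any $\alpha$-obedient plan starting at $g$ can be replaced by an $(\alpha+\delta)$-obedient plan that lowers $v(g)$ by at most $\epsilon$ and $u(g)$ by at most $\delta$. The new plan recommends at most two actions at each history, and visits at most $25/\Delta^2$ forks in expectation.*

*Proof.* Start from the plan of Lemma 2. A *node* is a history or pair that it reaches, and the histories of round $T$ are the leaves. Define

$$\kappa=\delta/\epsilon,\qquad w=u-\kappa v,\qquad \rho=\frac{\lambda}{1+\kappa\lambda}\in[0,1/\kappa),$$

and give $(h,b)$ the same $\rho$ as $h$. Then $\rho$ is nondecreasing along plays, and (2) becomes

$$v(h,b)-v(h)=-\rho(h)\big(w(h,b)-w(h)\big). \tag{3}$$

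**Rounding:** We keep every $x(\cdot\mid h,b)$ and change only the probabilities of the recommendations. Hats denote values under the new plan, and $\eta=\hat w-w$. Working backwards, we ensure that at every node

$$0\le\eta\le\Delta/(1+\rho). \tag{4}$$

At a leaf, $\eta=0$. At a pair, $\eta$ is an average over the children, whose $\rho$ is no smaller, so (4) holds.

At a history $h$, we need $\hat w(h)$ to lie in $I=[w(h),\,w(h)+\Delta/(1+\rho(h))]$. Choose recommended actions with $w(h,b^-)\le w(h)\le w(h,b^+)$. By (4), $\hat w(h,b^-)$ is not above $I$, and $\hat w(h,b^+)$ is not below it. If either lies in $I$, recommend that action with certainty. Otherwise they lie on opposite sides of $I$, and we mix them so that $\hat w(h)$ is the midpoint of $I$. Only this last case creates a fork.

**Loss in utility:** Let $z_0,\dots,z_N$ be the nodes visited under the new plan, and use subscripts for the values at these nodes. Define

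$$Y_k=v_k-\sum_{j<k}\rho_j(\eta_{j+1}-\eta_j).$$

This is a martingale. At a pair, the transition probabilities are unchanged, so the increments of $v$ and $\eta$ have mean zero. At a history, (3) gives

$$Y_{k+1}-Y_k=-\rho_k(\hat w_{k+1}-\hat w_k), \tag{5}$$

which also has mean zero. Summation by parts, with $\rho_{-1}=0$, gives

$$Y_k=v_k-\rho_k\eta_k+A_k,\qquad A_k=\sum_{j\le k}(\rho_j-\rho_{j-1})\eta_j.$$

By (4),

$$0\le\rho_k\eta_k\le\Delta\ln(1+\rho_k),\qquad 0\le(\rho_j-\rho_{j-1})\eta_j\le\Delta\ln\frac{1+\rho_j}{1+\rho_{j-1}}.$$

Since $\eta_N=0$, we have $v_N=Y_N-A_N$, and so

$$\hat v_k=E[v_N\mid z_k]=v_k-\rho_k\eta_k-E[A_N-A_k\mid z_k]\ \ge\ v_k-\Delta\ln(1+1/\kappa)=v_k-\epsilon.$$

It follows that $\hat u-u=\eta+\kappa(\hat v-v)\ge-\delta$ at every node reached. As $x$ is unchanged, the new plan is $(\alpha+\delta)$-obedient.

**Number of forks:** Both $\rho_k\eta_k$ and $A_k$ lie in $[0,\epsilon]$, so $Y_k\in[-1,2]$. Also $\hat w_k\in[-1,1]$. The martingale $\hat w_k-Y_k$ thus stays in an interval of length 5, and its squared increments have expected sum at most $25/4$. At a fork, (5) shows that its increment is $(1+\rho_k)(\hat w_{k+1}-\hat w_k)$. Because we chose the midpoint, this exceeds $\Delta/2$ in absolute value for both recommendations. The bound follows. □

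*Proof of Theorem 2.* It remains to turn the bound in expectation into a bound on every play. Let $\epsilon_j=2^j\epsilon/4$ and $\delta_j=2^{-j}\delta/4$. Let $\Delta_j$ be the corresponding value in Lemma 3, and let $K_j=\lceil100/\Delta_j^2\rceil$.

Start with the 0-obedient plan worth at least $\mathrm{Opt}-\epsilon/2$. Phase 0 begins at the root. For $j=0,1,\dots$ in turn, apply Lemma 3 with $(\epsilon_j,\delta_j)$ at every history where phase $j$ begins. Phase $j+1$ begins in the round after the $K_j$-th fork of phase $j$. In the first phase $J$ with $\epsilon_J\ge1$, use the generous plan instead.

By Markov's inequality, phase $j$ begins with probability at most $4^{-j}$. So player 1 loses at most $\sum_j4^{-j}\epsilon_j=\epsilon/2$ more. Step $j$ worsens (1) by at most $\delta_j$, both inside the replaced subtrees and at earlier pairs, so the final plan is $\delta$-obedient. The number of forks on any play is at most

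$$\sum_{j<J}K_j\le J+\frac{1600}{\epsilon^2}\sum_{j\ge0}4^{-j}(\ell+j\ln4)^2=O(\ell^2/\epsilon^2).$$

Player 1 sends one bit at each fork, and elsewhere the history determines the recommendation. She draws her own action from $x$, and punishes disobedience without further signals. Lemma 1(b) completes the proof. □

## 5 Lower bounds

Our first two lower bounds chain together copies of Example 1. Fix an integer $k\ge1$ and a number $0\le\beta\le\min(1/k,1/2)$. Let $n=k^2$, $\sigma=1/(4k)$ and $\lambda_i=(1-\beta)^{-i}$.

In the *walk game*, the state records a stage $i\in\{0,\dots,n-1\}$ and a position $(p,q)$, initially $(1/2,1/2)$. In each stage, player 2 may first quit, ending the game with utilities $(0,q)$. If he stays, the game in Figure 3 is played. Once $|p-1/2|=1/4$ or $n$ moves have been made, the game is *completed*, with utilities $(p,q)$. The *two-sided* walk game has one more round in each stage. After player 2 stays, player 1 may quit, for utilities $(p,0)$.

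| | $+$ | $-$ |
|---|---|---|
| $+$ | move to $(p+\sigma,\ q-\sigma/\lambda_i)$ | end with $(0,0)$ |
| $-$ | end with $(0,0)$ | move to $(p-\sigma,\ q+\sigma/\lambda_i)$ |

Figure 3: Last round of stage $i$ of the walk game.

We always have $p\in[1/4,3/4]$. The weights $1/\lambda_i$ are nonincreasing and start at 1, so summation by parts gives $q\in[1/4,3/4]$ too. Ending after $t$ rounds means entering an absorbing state whose stage payoffs are $\gamma^{-t}$ times the stated utilities. All other stage payoffs are zero. The payoffs lie in $[0,1]$ whenever $\gamma^{3n}\ge3/4$.

Suppose a fair coin flip is announced each time Figure 3 is reached, and both players follow it. The position is then a martingale, so each player's continuation value equals that player's coordinate. Neither quitting nor mismatching helps. Thus Opt and OptCor are at least $1/2$ in both versions.

Now fix any scheme. Let $\tau$ be the number of moves made, and let $(p_i,q_i)$ be the position after $\min(i,\tau)$ moves. Let $\mathcal F_i$ be player 2's information when he acts in the first round of stage $i$, or in that same round if the game has ended. We include in it all his private coins, tossed in advance. Define

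$$e_i=E[q_\tau\mid\mathcal F_i]-q_i,\qquad Z=\sum_{i<n}\lambda_iE|e_i|.$$

Note that $e_i=0$ once the game has ended, and in particular $e_n=0$. Let $f$ be the probability that the game is not completed, and let $S$ be the expected number of signals to player 2.

**Lemma 4.** *In either walk game,*

$$1-f\le 4S/k^2+32Z/k.$$

*If player 2 has regret at most $\delta$, then also $E|e_i|\le Ee_i+2\delta$ for each $i$.*

*Proof.* We always have $U\le q_\tau$. So switching to quit in stage $i$ whenever $e_i<0$ gains at least $E\max(-e_i,0)$. This gives the second claim.

For the first, let $d_i=p_{i+1}-p_i$. Since $q_i+e_i$ is a martingale and $q_{i+1}-q_i=-d_i/\lambda_i$,

$$E[d_i\mid\mathcal F_i]=\lambda_iE[e_{i+1}-e_i\mid\mathcal F_i]. \tag{6}$$

Let $\chi_i\in\{\pm1\}$ be the sign that player 2 would play in stage $i$ if no further signal arrived, chosen arbitrarily if he has no such move. It is $\mathcal F_i$-measurable. We have $\chi_id_i=|d_i|$ unless such a signal arrives, and $\chi_id_i\ge|d_i|-2\sigma$ in any case. Multiplying (6) by $\chi_i$ and summing gives

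$$\sigma E\tau-2\sigma S\le\sum_{i<n}\lambda_i\big(E|e_i|+E|e_{i+1}|\big)\le2Z. \tag{7}$$

Next let $y_i=p_i-1/2$. Using (6) and summation by parts, with $y_0=e_n=0$,

$$Ey_\tau^2=\sigma^2E\tau+2\sum_{i<n}E[y_id_i]=\sigma^2E\tau-2\sum_{i=1}^{n-1}E\big[(\lambda_iy_i-\lambda_{i-1}y_{i-1})e_i\big].$$

Here $|\lambda_iy_i-\lambda_{i-1}y_{i-1}|\le\lambda_i\sigma+\beta\lambda_i/4\le2\sigma\lambda_i$. Hence $Ey_\tau^2\le\sigma^2E\tau+4\sigma Z$. On every completed play, $y_\tau^2+\sigma^2\tau\ge1/16$. Together with (7), this gives

$$(1-f)/16\le2\sigma^2E\tau+4\sigma Z\le4\sigma^2S+8\sigma Z.$$

Substituting $\sigma=1/(4k)$ finishes the proof. □

**Theorem 3.** *For all $0<\delta\le\epsilon\le10^{-3}$, there is a two-player stochastic game with deterministic transitions in which the following holds. Every scheme that gives player 1 at least $\mathrm{Opt}-\epsilon$, and gives player 2 regret at most $\delta$, sends him $\Omega(\ell^2/\epsilon^2)$ signals in expectation.*

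*Proof.* Use the walk game with $k=\lfloor\ell/(640\epsilon)\rfloor\ge1$ and $\beta=320\epsilon/k$. Then $\lambda_{n-1}\le\exp(2\beta n)\le1+\epsilon/\delta$.

Let $\mu_0=1$, and let $\mu_i=\lambda_i-\lambda_{i-1}=\beta\lambda_i$ for $i\ge1$. Summing (6) gives $Ep_\tau=1/2-\sum_{i<n}\mu_iEe_i$. On a play that is not completed, $V=0\le p_\tau-1/4$. So $EV\ge1/2-\epsilon$ implies $\sum_{i<n}\mu_iEe_i+f/4\le\epsilon$. By the second claim of Lemma 4,

$$\beta Z+f/4\le\sum_{i<n}\mu_iE|e_i|+f/4\le\epsilon+2\delta\lambda_{n-1}\le5\epsilon.$$

Therefore $32Z/k+f\le(\beta Z+f/4)/(10\epsilon)\le1/2$. The first claim of Lemma 4 now gives $S\ge k^2/8$. □

Letting $\delta\to0$ shows that some regret must be allowed. With exact best responses, no bound holds for all games, even for $\epsilon=10^{-3}$.

**Theorem 4.** *For every $0<\delta\le10^{-3}$, there is a two-player stochastic game with $\mathrm{OptCom}=\mathrm{OptCor}=\mathrm{Opt}$ in which the following holds. Every scheme that gives player 1 at least $\mathrm{OptCor}-1/10$, with both regrets at most $\delta$, sends player 2 $\Omega(\delta^{-2})$ signals in expectation.*

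*Proof.* Use the two-sided walk game with $\beta=0$ and $k=2\lfloor1/(800\delta)\rfloor$. Then $p+q=1$. Player 2 can secure $1/2$ by quitting at once, so $\mathrm{Opt}=\mathrm{OptCor}=1/2$. If player 1 commits to $+,-,+,-,\dots$, then $q$ never exceeds $1/2$, and it ends at $1/2$ because $n$ is even. Matching her is a best response, so $\mathrm{OptCom}=1/2$ as well.

Now take a scheme as in the statement. We have $U+V=1$ on completed plays and $U+V\le3/4$ on the others. Since $EU\ge1/2-\delta$ and $EV\ge0.4$, we get $f\le0.404$.

Player 1 could quit in stage $i$ whenever she has the chance. We always have $V\le p_\tau$, and $p_i=p_\tau$ when she has no such chance. So this deviation gains at least $E[p_i-p_\tau]=Ee_i$. Hence $Ee_i\le\delta$, and Lemma 4 gives $E|e_i|\le3\delta$. Thus $32Z/k\le96\delta k\le0.24$, and Lemma 4 gives $S\ge k^2/12$. □

In this game commitment adds no utility, but it removes the need to communicate. Our last result shows that the signals in Theorem 1 cannot be kept short. It uses a variant of Shapley's (1964) $3\times3$ game, with entropy accounting in the style of Neyman and Okada (2000).

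**Theorem 5.** *For every sufficiently large $n$, there is a two-player stochastic game with $O(n)$ states and at most six actions per player in which the following holds. Every scheme with one-bit signals that gives player 1 at least $\mathrm{OptCor}-10^{-3}$, with both regrets at most $10^{-3}$, sends $\Omega(n)$ signals in expectation.*

*Proof.* In each of $n$ rounds, each player either picks one of three colors or guesses the other's color. If they pick different colors, play continues. After $n$ such rounds the game is completed, with utilities $(1/2,1/2)$. Any other outcome is a *failure* and ends the game. After a failure, a player who correctly guessed the color picked by the other gets $3/4$, and any other player gets 0. Endings are implemented as in the walk game.

Privately recommending a uniformly random pair of different colors in each round is a correlated equilibrium. A guess earns at most $3/8$, and a change of color at most $1/4$. So $\mathrm{OptCor}\ge1/2$.

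We also add an initial round in which player 2 may quit for $(0,1/2)$, which preserves this equilibrium. As in the proof of Theorem 4, any scheme as in the statement leaves the game uncompleted with probability $f\le0.008$.

**A round with little information:** By Kuhn's theorem, we may assume that the players use behavior strategies. Let $X_t$ be the actions in round $t$. Let $M$ list all messages, including silences, through round $n$, and let $H$ be its entropy. The chain rule for mutual information gives

$$\sum_{t\le n}I(X_t;M_{\le t}\mid X_{<t})\le I(X_{\le n};M)\le H.$$

So in some round $1\le t\le n$, both this mutual information and the probability of a failure are at most $r=(H+1)/n$.

**Some player is predictable:** Condition on $X_{<t}$ and $M_{\le t}$, with the game still running. The two actions are then independent. Let $\phi$ be the conditional probability of a failure in round $t$. For each color, some player picks it with probability at most $\sqrt\phi$. One player does so for two colors, and he guesses with probability at most $\phi$. He thus picks the third color with probability at least $1-3\sqrt\phi$.

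Let $d$ be the total variation distance between this conditional law of $X_t$ and its law given only $X_{<t}$. Set $\phi=d=0$ if the game has ended. By the inequalities of Pinsker and Jensen, $E[3\sqrt\phi+d]\le4\sqrt r$.

Let $B_i$ be the event that the game is running and that, given only $X_{<t}$, player $i$'s opponent picks some particular color with probability at least $0.9$. Markov's inequality gives

$$\Pr(B_1)+\Pr(B_2)\ge1-f-40\sqrt r.$$

**Incentives:** On $B_i$, guessing that color earns player $i$ at least $0.675\Pr(B_i)$. Following the scheme earns at most $\Pr(B_i)/2+f/4$ on this event. So $0.175\Pr(B_i)\le0.003$, and $\Pr(B_i)<0.02$. It follows that $40\sqrt r>0.9$, and hence $H\ge n/2000-1$.

Finally, let $\nu$ be the expected fraction of the $2(n+1)$ messages that are not silent. With $h_2$ the binary entropy, subadditivity and concavity give $H\le2(n+1)(h_2(\nu)+\nu)$. So $\nu$ is bounded away from zero for large $n$. □

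Theorems 4 and 5 also show that Theorem 2 is specific to a single follower. Add to either game a committed leader who has one action and the utility of player 1. She is then just a mediator for two followers, so both lower bounds apply to her. Theorem 1 still gives her $O(\delta^{-2})$ signals per follower.

## 6 Conclusion

We showed that, in stochastic games with observed actions, a bounded number of well-timed signals is enough once a small ex ante regret is allowed. We found the worst-case number with and without commitment. Against a single follower, commitment reduces the dependence on the regret from polynomial to polylogarithmic, and makes single bits sufficient.

Our constructions work on the tree of histories, and we have not given an efficient algorithm for finding them. We also leave open whether Theorem 1 holds when punishments must be credible.
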